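\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\bbr{{\mathbb R}}
\def\E{{\bf E}}
\def\d{\mathrm{d}}
\newcommand\cQ{{\cal Q}}
\newcommand\cR{{\cal R}}
\newcommand\cK{{\cal K}}
\newcommand\ve{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\ur{\underline{\varrho}}
\newcommand\vs{\varsigma^{*}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Improved estimation without a bound on the signal\\
in a regression with Ornstein--Uhlenbeck--L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic function is observed in an Ornstein--Uhlenbeck--L\'evy noise whose
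mean reversion rate, variance and L\'evy measure are unknown. The known
shrinkage estimates improve on least squares only for signals in a given ball.
We show that the ball can be removed. For every orthonormal basis we construct
a function of $d$ estimated Fourier coefficients which strictly improves on
least squares for all signals and all noises of the family, provided $d$ is
large compared with the bounds on the nuisance parameters. Two moments of the
noise suffice, and the constant in the gain is asymptotically optimal. The
James--Stein estimate does not have this property. A condition on $d$ is
unavoidable: in every dimension there is a basis in which an unknown mean
reversion rate alone makes such an improvement impossible.
\end{abstract}

\section{Introduction}

Suppose that during $n$ periods we observe the process
\begin{equation}\label{model}
\d y_t=S(t)\,\d t+\d\xi_t,\qquad 0\le t\le n,
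\end{equation}
in which the $1$-periodic signal $S\in L_2[0,1]$ is to be estimated. The noise
$\xi$ is an Ornstein--Uhlenbeck process driven by a L\'evy process. Its
distribution $Q$ is only known to lie in the family $\cQ_n$ of
Section~\ref{sec:noise}: the mean reversion rate is at most $a_{\max}$, the
Brownian variance is at least $\ur$, and the total variance is at most $\vs$.
An estimate $\wh S$ is judged by the risk
$$
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2,\qquad \|f\|^2=\int_0^1f^2(t)\,\d t .
$$

Improved estimation begins with James and Stein \cite{JS}, who shifted a
Gaussian vector $X\in\bbr^d$ by a multiple of $X/|X|^2$. Brown \cite{Br}
extended the phenomenon to a fixed non-Gaussian law under moment conditions.
Fathi, Goldstein, Reinert and Saumard \cite{FGRS} proved that the James--Stein
estimate dominates $X$ in high dimension when the noise has a Stein kernel
bounded from above and below. For wider classes they obtained risk bounds with
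remainder terms. Small sub-Gaussian perturbations are treated in \cite{IFV}.
No theorem on the James--Stein estimate can give domination over $\cQ_n$, as
Proposition~\ref{prop:JS} will show.

For noises with jumps, Pchelintsev \cite{Pc} proposed the shift $cX/|X|$ and
proved an improvement on compact parameter sets; see also \cite{KPP,PPP}.
Pchelintsev and Pergamenshchikov \cite[Theorem 3.1]{PP} applied this shift to
the first $d$ Fourier coefficients in \eqref{model}. Under two conditions on
the basis, their bound for the change $\Delta_Q(S)$ of the risk is
\begin{equation}\label{old}
\Delta_Q(S)\le-c_n^2\quad\mbox{for }\|S\|\le r_n^*,\qquad
c_n=\frac{\ur\,(d-6)/2}{n\,(r_n^*+\sqrt{d\varkappa_*/n})},
\end{equation}
where $\varkappa_*\ge\vs$. The radius $r_n^*$ must be chosen in advance. Far
outside the ball the estimate is worse than least squares: by dominated
convergence, $\Delta_Q(S)\to c_n^2$ as the vector of the first $d$
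coefficients of $S$ tends to infinity.

We ask whether the ball is needed. Can one function of the estimated
coefficients improve on least squares for all $S$ and all $Q\in\cQ_n$? The
difficulty is that a rare jump, comparable in size to the signal, may carry $X$
close to the origin, where the shrinkage is strongest. Moreover, the direction
of this jump depends on the unknown mean reversion rate.

Our main result is that the ball is not needed. For an arbitrary basis we
construct an estimate such that, for all $S$ and all $Q\in\cQ_n$,
$$
\Delta_Q(S)\le-\frac{l^2}{n^2\|S\|^2+nd\vs},\qquad
l=\ur\,(d-a_{\max})-C_*\vs d^{3/4},
$$
whenever $l>0$. Here $C_*$ is an absolute constant. No estimate satisfies such a
bound with $l>\ur d$.

The estimate averages shrinkages towards pairs of subspaces which approximate
the possible jump directions. Combining shrinkages towards several subspaces
is an idea of George \cite{Ge}, who used it in the Gaussian model to exploit
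prior information on the mean. Here the subspaces are determined by the noise.
The risk is computed by Stein's identity \cite{St} in its infinitely divisible
form, which was used in estimation by Averkamp and Houdr\'e \cite{AH}.

Section~\ref{sec:noise} describes the noise. Section~\ref{sec:shr} defines the
estimates and states the improvement theorems. Section~\ref{sec:opt} shows in
what sense they cannot be strengthened. Section~\ref{sec:calc} contains the
facts on stochastic integrals that we need, and Section~\ref{sec:proofs}
contains the proofs of the main results. Two analytic lemmas are left to the
Appendix.

\section{Ornstein--Uhlenbeck--L\'evy noise}\label{sec:noise}

The noise in \eqref{model} solves
\begin{equation}\label{ou}
\d\xi_t=a\xi_t\,\d t+\d u_t,\qquad \xi_0=0,\qquad u_t=\varrho_1w_t+\varrho_2z_t .
\end{equation}
Here $w$ is a Brownian motion and $z$ is an independent centred purely
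discontinuous L\'evy process, whose L\'evy measure satisfies
$\int b^2\,\Pi(\d b)=1$. Given $a_{\max}\ge0$ and $0<\ur\le\vs$, the family
$\cQ_n$ consists of the laws of $\xi$ for all such $\Pi$ and all parameters with
\begin{equation}\label{family}
-a_{\max}\le a\le0,\qquad \varrho_1^2\ge\ur,\qquad
\sigma_Q:=\varrho_1^2+\varrho_2^2\le\vs .
\end{equation}
In \cite{PP} the measure $\Pi$ also has a finite eighth moment. Our positive
results do not need this, and our negative results use only measures $\Pi$ with
a single atom.

Let $(\phi_j)_{j\ge1}$ be any orthonormal basis of $L_2[0,1]$, extended
periodically, and put $\Phi=(\phi_1,\dots,\phi_d)'$. The prime denotes
transposition, and $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and
product. Let
$$
\theta_j=\int_0^1S\phi_j\,\d t,\qquad \wh\theta_j=\frac1n\int_0^n\phi_j\,\d y_t,
\qquad \theta=(\theta_j)_{j\le d},\qquad X=(\wh\theta_j)_{j\le d}.
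$$
Since $\xi_t=\int_0^te^{a(t-s)}\d u_s$, the stochastic Fubini theorem gives
\begin{equation}\label{kernel}
X=\theta+\frac1n\int_0^n\Psi_a(s)\,\d u_s,\qquad
\Psi_a(s)=\Phi(s)+a\int_s^ne^{a(t-s)}\Phi(t)\,\d t .
\end{equation}
Thus a jump at time $s$ moves $X$ in the direction $\Psi_a(s)$. We write
$\mu_a$ for the image under $\Psi_a$ of the uniform distribution on $[0,n]$, and
$G_a=\int vv'\,\mu_a(\d v)$.

\section{Shrinkage estimates on the whole space}\label{sec:shr}

As in \cite{PP}, we start from a weighted least squares estimate
$\wh S_\gamma=\sum_j\gamma(j)\wh\theta_j\phi_j$. The weights are nonrandom,
finitely many of them are nonzero, and $\gamma(j)=1$ for $j\le d$. For a Borel map
$f:\bbr^d\to\bbr^d$ put
$$
S^f_\gamma=\wh S_\gamma-\sum_{j=1}^df_j(X)\phi_j,\qquad
\Delta_Q(f,S)=\cR_Q(S^f_\gamma,S)-\cR_Q(\wh S_\gamma,S).
$$
Then
\begin{equation}\label{delta}
\Delta_Q(f,S)=\E|f(X)|^2-2\,\E\ip{X-\theta}{f(X)},
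\end{equation}
with the value $+\infty$ if $\E|f(X)|^2=\infty$.

We first define the subspaces towards which we shrink. For $\alpha\le0$ let
$$
p_\alpha(t)=\frac{\alpha e^{\alpha t}}{e^\alpha-1}\quad(p_0=1),\qquad
B_\alpha(s)=\int_0^1p_\alpha(t)\Phi(s+t)\,\d t,
$$
and
\begin{equation}\label{F}
F_{\alpha,s}=\mathrm{span}\big\{\Phi(s),\ \partial_\alpha^jB_\alpha(s),\
\partial_\alpha^jB_\alpha(0):\ 0\le j\le5\big\}.
\end{equation}
This subspace of $\bbr^d$ has dimension at most $13$ and is $1$-periodic in $s$.
Let $\pi_d$ be the law of $-2d\,\tau^{12}$, where $\tau$ is uniform on $[0,1]$,
and let
$$
\omega(s)=\frac{|\Phi(s)|^2+d}{2d},
$$
which is a probability density on $[0,1]$. Denote by $\nu$ the law of
$F_{\alpha,s}$ under $\pi_d(\d\alpha)\,\omega(s)\d s$.

For a subspace $V$ let $\delta_V(x)$ be the distance from $x$ to $V$. Its
gradient $\nabla\delta_V(x)$ is the unit vector pointing to $x$ from the
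projection of $x$ on $V$. We define
\begin{equation}\label{h}
h(x)=\iint\frac{\nabla\delta_{E+F}(x)}{\sqrt{|x|\,\delta_E(x)}}\ \nu(\d E)\,\nu(\d F).
\end{equation}
For $d\ge29$ the integral converges for almost all $x$. This is enough, because
$X$ has a density. The field $h$ depends only on $\phi_1,\dots,\phi_d$. If all
the subspaces were $\{0\}$, it would be the James--Stein field $x/|x|^2$.

\begin{theorem}\label{th:main}
There is an absolute constant $C_*$ with the following property. Let the basis
and $n\ge1$ be arbitrary, and assume that
$$
l:=\ur\,(d-a_{\max})-C_*\vs d^{3/4}>0 .
$$
Then for all $Q\in\cQ_n$ and all $S\in L_2[0,1]$,
\begin{equation}\label{gain}
\Delta_Q\Big(\frac ln\,h,\,S\Big)\le-\frac{l^2}{n^2|\theta|^2+nd\,\sigma_Q}.
\end{equation}
\end{theorem}

The assumption holds as soon as $d>\max\{2a_{\max},(2C_*\vs/\ur)^4\}$. When $a$
is known, for instance when $\xi$ is a L\'evy process, a simpler field works
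under a linear condition with small constants. Write $\delta_v$ for the
distance to the line $\bbr v$ and put
\begin{equation}\label{N}
N(x)=|x|-\ve\int|v|^2\big(|x|-\delta_v(x)\big)\,\mu_a(\d v),\qquad
\ve=\frac{3(\vs-\ur)}{\ur\,(\tr G_a-2)} .
\end{equation}

\begin{theorem}\label{th:known}
Fix $a\le0$, and let $d\ge|a|+12\vs/\ur$. Then \eqref{gain} holds with
$$
h(x)=\frac{\nabla N(x)}{|x|},\qquad l=\ur\,(d-|a|)-6\vs,
$$
for every basis, every $n\ge1$, all $S$, and all $Q\in\cQ_n$ with this value
of~$a$.
\end{theorem}

\begin{remark}\label{rem:regime}
In the setting of \cite{PP} the quantities $a_{\max}$, $\vs$ and $1/\ur$ grow
more slowly than any power of $n$. For Pinsker weights of a fixed smoothness,
$d$ exceeds a positive power of $n$. Theorem~\ref{th:main} then applies for
large $n$, with $l=(1-o(1))\ur d$. Inside the ball, the gain guaranteed by
\eqref{gain} is at least $4-o(1)$ times that in \eqref{old}. Outside the ball it
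remains positive.
\end{remark}

\section{Optimality and limits of the improvement}\label{sec:opt}

The leading term of $l$ cannot be increased, even by using the whole path.

\begin{proposition}\label{prop:lower}
Let $l,b>0$. Suppose that an estimate $\widetilde\theta$ based on
$(y_t)_{t\le n}$ satisfies
$$
\E|\widetilde\theta-\theta|^2-\E|X-\theta|^2\le-\frac{l^2}{n^2|\theta|^2+b}
$$
for all $S$ and all $Q\in\cQ_n$. Then $l\le\ur d$.
\end{proposition}

In Gaussian white noise, dimension three suffices in every basis. For the family
$\cQ_n$ no fixed dimension suffices, and each of the two quantities $a_{\max}$
and $\vs/\ur$ is an obstruction by itself. We say that $X$ is \emph{unimprovable}
if the inequalities $\Delta_Q(f,S)\le0$, for all $S$ and all $Q\in\cQ_n$, force
$f=0$ almost everywhere.

\begin{theorem}\label{th:neg}
For every $d\ge3$ there is a finite number $K_d$ such that the following
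assertions hold for all $n\ge1$.
\begin{enumerate}
\item[(i)] For some orthonormal trigonometric polynomials
$\phi_1,\dots,\phi_d$, the vector $X$ is unimprovable whenever
$a_{\max}\ge K_d$. This is so even if $\vs=\ur$, when the noise is Gaussian and
$a$ is its only unknown parameter.
\item[(ii)] For some orthonormal step functions $\phi_1,\dots,\phi_d$, the
vector $X$ is unimprovable whenever $\vs/\ur\ge K_d$. This is so even if
$a_{\max}=0$.
\end{enumerate}
\end{theorem}

Finally, the fields of Section~\ref{sec:shr} cannot be replaced by the
James--Stein field. This holds however large the dimension is, and however weak
the jumps and the mean reversion are.

\begin{proposition}\label{prop:JS}
Take the trigonometric basis $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$. Fix
$d\ge3$, $n\ge1$, $a<0$ and $\varrho_1,\varrho_2\ne0$. There are $S$ and $\Pi$
such that $\Delta_Q(cx/|x|^2,S)>0$ for every $c>0$.
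\end{proposition}

\begin{remark}
Theorem~\ref{th:neg} concerns functions of $X$, the class used in \cite{PP}. It
says nothing about estimates that use further information from the path.
Together with Theorem~\ref{th:main}, it shows that the dimension needed for an
improvement in every basis is finite, and is unbounded in each of $a_{\max}$ and
$\vs/\ur$. We do not determine its order of growth.
\end{remark}

\section{Stochastic calculus for the noise coefficients}\label{sec:calc}

In this section and in Subsection~\ref{sub:main}, $C$ and $c$ are positive
absolute constants. Put $R_a=\Psi_a-\Phi$.

\begin{proposition}\label{prop:G}
For every $a\le0$ and $s\in[0,n]$,
$$
|R_a(s)|^2\le1+|a|,\qquad 0<G_a\le I,\qquad \tr G_a\ge d-|a|-3 .
$$
\end{proposition}

\begin{proof}
The case $a=0$ is clear, so let $a<0$. By periodicity,
$R_a(s)=-\int_0^1k(t)\Phi(s+t)\d t$ with
$k(t)=|a|\sum_{i\ge0}e^{a(t+i)}{\bf 1}_{\{t+i\le n-s\}}$. We have
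$0\le k\le|a|/(1-e^a)\le1+|a|$ and $\int_0^1k\le\min(1,n|a|)$. Bessel's
inequality gives
\begin{equation}\label{Rbound}
|R_a(s)|^2\le(1+|a|)\min(1,n|a|).
\end{equation}
Next, $\dot R_a=-a\Psi_a$ and $R_a(n)=0$. Expanding
$\Phi\Phi'=(\Psi_a-R_a)(\Psi_a-R_a)'$ and integrating over $[0,n]$, we find
$$
I=G_a+\frac1n\int_0^nR_aR_a'\,\d s+\frac{R_a(0)R_a(0)'}{n|a|}.
$$
Hence $G_a\le I$. By \eqref{Rbound}, the last two terms have traces at most
$1+|a|$ and $2$. Finally, if $\ip x{\Psi_a}=0$ almost everywhere, then
$\ip x{R_a}=0$. So $\ip x\Phi=0$ and $x=0$.
\end{proof}

The next proposition says that the subspaces \eqref{F} come close to each jump
direction with a substantial probability, whatever the value of $a$. Put
$M(s)=2\sqrt{d\,\omega(s)}$, and note that $M(s)\ge\sqrt d$.

\begin{proposition}\label{prop:T}
Let $1+|a|\le d$ and $s\in[0,n]$. Then $|\Psi_a(s)|\le M(s)$, and for
$0<\ve\le1$,
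\begin{equation}\label{T}
\pi_d\big\{\alpha:\ \delta_{F_{\alpha,s}}(\Psi_a(s))\le\ve M(s)\big\}\ge c\,\ve^{1/6}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\lambda=1+|a|$. Proposition~\ref{prop:G} gives
$|\Psi_a|^2\le2|\Phi|^2+2\lambda\le M^2$. Since $\Phi(s)\in F_{\alpha,s}$, the
distance in \eqref{T} never exceeds $\sqrt\lambda$. We may therefore assume that
$\ve\sqrt d<\sqrt\lambda$.

Summing over periods gives
\begin{equation}\label{split}
\Psi_a(s)=\Phi(s)-B_a(s)+e^{a(n-s)}B_a(0).
\end{equation}
On the complex disc $|z-a|\le\lambda/2$ the map $z\mapsto p_z\in L_2[0,1]$ is
holomorphic and $\|p_z\|\le C\sqrt\lambda$. Indeed, if $\lambda\le4$, then
$|z|\le5<2\pi$ on the disc. If $\lambda>4$, then $|z|\le3\lambda/2$ and
$\mathrm{Re}\,z\le-\lambda/4$. By Cauchy's estimate,
$\|\partial_\alpha^6p_\alpha\|\le C\lambda^{-11/2}$ for $|\alpha-a|\le\lambda/4$.

Let $0<t\le1$ and $a-t\lambda/4\le\alpha\le a$. In \eqref{split}, replace
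$B_a(s)$ and $B_a(0)$ by their Taylor polynomials of degree five at $\alpha$,
and leave the scalar $e^{a(n-s)}$ unchanged. The resulting vector lies in
$F_{\alpha,s}$. Bessel's inequality, applied to the remainders, yields
$$
\delta_{F_{\alpha,s}}(\Psi_a(s))\le C_0\sqrt\lambda\,t^6
$$
with an absolute constant $C_0\ge1$. On this interval of $\alpha$ we have
$|\alpha|\le5\lambda/4\le2d$, and $\pi_d$ has the density
$\frac1{12}(2d)^{-1/12}|\alpha|^{-11/12}$. The interval thus has measure at least
$ct(\lambda/d)^{1/12}$. It remains to take
$t=(\ve/C_0)^{1/6}(d/\lambda)^{1/12}$, which is less than one.
\end{proof}

Write $X=\theta+Z+J$, where $Z\sim{\cal N}(0,\varrho_1^2G_a/n)$ and $J$ are the
Brownian and the jump parts in \eqref{kernel}. For a vector field $f$ and
$r\ne0$ put
\begin{equation}\label{Dr}
D_rf(x)=\frac1r\int\ip v{f(x+rv)-f(x)}\,\mu_a(\d v),\qquad
\bar f(x)=\E f(x+Z).
\end{equation}
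The following is a vector form of the identity in \cite{AH}. Its last term is
absent when $\varrho_2=0$.

\begin{proposition}\label{prop:stein}
If $\sup_x\E|f(x+Z)|^2<\infty$, then $\bar f$ and all its derivatives are
bounded, and
\begin{multline}\label{stein}
n\,\E\ip{X-\theta}{f(X)}=\varrho_1^2\,\E\tr\big(G_a\nabla\bar f(\theta+J)\big)\\
+\varrho_2^2\int\E\,D_{\varrho_2b/n}\bar f(\theta+J)\ b^2\,\Pi(\d b).
\end{multline}
\end{proposition}

\begin{proof}
Differentiate the Gaussian density and apply the Cauchy--Schwarz inequality.
This proves the first assertion and the equality
$n\E\ip Z{f(x+Z)}=\varrho_1^2\tr(G_a\nabla\bar f(x))$.

The vector $J$ is a compensated Poisson integral. Its L\'evy measure $\kappa$ is
the image of $n\mu_a(\d v)\Pi(\d b)$ under $(v,b)\mapsto\varrho_2bv/n$. For a
bounded Lipschitz field $g$,
$$
\E\ip J{g(J)}=\E\int\ip y{g(J+y)-g(J)}\,\kappa(\d y).
$$
For finite $\kappa$ this follows by conditioning on the number of jumps. In
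general, discard the jumps with $|y|<\ve$ and let $\ve\to0$; the integrand is
$O(|y|^2)$. Taking $g=\bar f(\theta+\cdot)$ gives \eqref{stein}.
\end{proof}

\begin{corollary}\label{cor:risk}
Let $h$ be weakly differentiable, with
$\sup_x\E(|h|^2+|\nabla h|)(x+Z)<\infty$. Let $l>0$ and
$U(x)\ge\max(|h(x)|^2,|x|^{-2})$. Suppose that for every $r\ne0$,
\begin{equation}\label{suff}
\varrho_1^2\tr(G_a\nabla h)+\varrho_2^2D_rh\ge lU\quad\mbox{almost everywhere}.
\end{equation}
Then \eqref{gain} holds for all $S$.
\end{corollary}

\begin{proof}
Gaussian smoothing commutes with $\nabla$ and $D_r$, and $b^2\Pi(\d b)$ is a
probability measure. So \eqref{stein} gives
$n\E\ip{X-\theta}{h(X)}\ge l\,\E U(X)$. By \eqref{delta} and Jensen's inequality,
$$
\Delta_Q(lh/n,S)\le-\frac{l^2}{n^2}\,\E U(X)\le-\frac{l^2}{n^2\,\E|X|^2}.
$$
Finally, $\E|X|^2=|\theta|^2+\sigma_Q\tr G_a/n\le|\theta|^2+\sigma_Qd/n$.
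\end{proof}

Since $Z$ is nondegenerate, we have
\begin{equation}\label{int}
\sup\big\{\E\,\delta_V(x+Z)^{-2}:\ x\in\bbr^d,\ \mathrm{codim}\,V\ge3\big\}<\infty .
\end{equation}
This will provide the integrability required in the corollary.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{sub:main}

We shall take $C_*\ge31$, so that $l>0$ implies $d\ge a_{\max}+31$. Put
$$
W_E(x)=\big(|x|\,\delta_E(x)\big)^{-1/2},\qquad
U(x)=\iint\frac{W_E(x)}{\delta_{E+F}(x)}\,\nu(\d E)\nu(\d F).
$$
From $\delta_{E+F}\le\delta_E\le|x|$ we get
\begin{equation}\label{Ubounds}
U\ge\int\frac{W_E}{\delta_E}\,\nu(\d E)\ge\int W_E^2\,\nu(\d E)
\ge\max(|h|^2,|x|^{-2}).
\end{equation}
The field $W_E\nabla\delta_{E+F}$ is smooth off $E+F$, a subspace of dimension at
most $26$. It is bounded by $\delta_{E+F}^{-1}$, and its gradient is bounded by
$2\delta_{E+F}^{-2}$. In view of \eqref{int}, $h$ has the regularity required in
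Corollary~\ref{cor:risk}.

\medskip\noindent\emph{The Brownian term.}
The Hessian of $\delta_V$ at $x$ is $\delta_V(x)^{-1}$ times the orthogonal
projection onto $(V+\bbr x)^\perp$. Also $|\nabla W_E|\le W_E/\delta_E$. Since
$G_a\le I$,
$$
\tr\big(G_a\nabla(W_E\nabla\delta_{E+F})\big)
\ge(\tr G_a-27)\frac{W_E}{\delta_{E+F}}-\frac{W_E}{\delta_E}.
$$
Proposition~\ref{prop:G} now gives
\begin{equation}\label{brown}
\tr(G_a\nabla h)\ge(d-a_{\max}-31)\,U .
\end{equation}

\medskip\noindent\emph{The jump term.}
We show that for every $r\ne0$ and almost all $x$,
\begin{equation}\label{jump}
D_rh(x)\ge-C_1d^{3/4}\,U(x),
\end{equation}
with an absolute constant $C_1$. Put $v=\Psi_a(s)$ and $x^+=x+rv$. For almost
every $x$, the integral over $(E,F,s)$ that defines $D_rh(x)$ converges
absolutely, and $x,x^+\notin E+F$ for almost all $(E,F,s)$. Fix such an $x$.
Dividing $x$ and $r$ by $|x|$, we may assume that $|x|=1$.

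For fixed $E,F,s$ write $M=M(s)$ and
\begin{gather*}
\delta=\delta_E(x),\qquad\delta^+=\delta_E(x^+),\qquad W=W_E(x),\qquad W^+=W_E(x^+),\\
H=\nabla\delta_{E+F}(x),\qquad H^+=\nabla\delta_{E+F}(x^+),\qquad e=\nabla\delta_E(x).
\end{gather*}
The function $\delta_{E+F}$ is convex, so $r^{-1}\ip v{H^+-H}\ge0$. Therefore
\begin{equation}\label{ell}
\frac1r\ip v{W^+H^+-WH}\ge-\ell,\qquad
\ell:=\frac{|\ip vH|\,|W^+-W|}{|r|}.
\end{equation}
We compare $\ell$ with
$$
U_1=\int\frac{W_E(x)}{\delta_{E+F_{\alpha,s}}(x)}\,\pi_d(\d\alpha),\qquad
U_2=\int\frac{W_{F_{\alpha,s}}(x)}{\delta_{E+F_{\alpha,s}}(x)}\,\pi_d(\d\alpha).
$$
We claim that
\begin{multline}\label{claim}
\ell\le2|v|\,|\ip vH|\,\frac W\delta
+Cd^{3/4}\big(|\ip ve|+|\ip vx|\big)|\ip vH|\,\frac W\delta\\
+Cd^{3/4}\,\omega(s)\,(U_1+U_2).
\end{multline}

Two facts are used in the proof. The first is the elementary inequality
\begin{equation}\label{young}
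t\le d^{3/4}+d^{-1/4}t^{4/3},\qquad t\ge0 .
\end{equation}
For the second, suppose that $\ve:=\delta^+/(|r|M)\le1$. By
Proposition~\ref{prop:T}, we have $\delta_{F_{\alpha,s}}(rv)\le\delta^+$ on a set
of $\alpha$ of measure at least $c\ve^{1/6}$. Since $x=x^+-rv$ and
$\delta^+\le|x^+|$, on this set
\begin{equation}\label{near}
\delta_{E+F_{\alpha,s}}(x)\le2\delta^+,\qquad\delta_{F_{\alpha,s}}(x)\le2|x^+| .
\end{equation}

\emph{Case 1: $|x^+|\ge1/2$ and $\delta^+\ge\delta/2$.}
The ratio $W^+/W$ is the geometric mean of $1/|x^+|$ and $\delta/\delta^+$. Both
numbers differ from one by at most $2|r||v|/\delta$. So $\ell$ is bounded by the
first term in \eqref{claim}.

\emph{Case 2: $|x^+|\ge1/2$ and $\delta^+<\delta/2$.}
Convexity gives $\delta^+\ge\delta+r\ip ve$, whence $|r||\ip ve|>\delta/2$. Put
$$
z=\frac\delta{\delta^+}>2,\qquad\beta=\frac\delta{|r|M}<2,\qquad
q=\frac{\delta\,|\ip vH|}{|r|}.
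$$
Then $q\le2|\ip ve\ip vH|$ and $q\le\beta M^2=4d\,\omega(s)\beta$. Here
$\ve=\beta/z<1$, and \eqref{near} yields
$$
U_1\ge c\,\beta^{1/6}z^{5/6}\,\frac W\delta\ge c\,\beta z^{2/3}\,\frac W\delta .
$$
Since $|W^+-W|\le\max(W^+,W)\le\sqrt{2z}\,W$, inequality \eqref{young} with
$t=\sqrt z$ gives
$$
\ell\le\sqrt2\,q\,\big(d^{3/4}+d^{-1/4}z^{2/3}\big)\frac W\delta
\le Cd^{3/4}\Big(|\ip ve\ip vH|\,\frac W\delta+\omega(s)U_1\Big).
$$

\emph{Case 3: $|x^+|<1/2$.}
Now $|r||\ip vx|>1/2$. Put $\beta=1/(|r|M)<2$ and $q=|\ip vH|/|r|$. Then
$q\le2|\ip vx\ip vH|$ and $q\le4d\,\omega(s)\beta$. Here $\ve=\beta\delta^+<1$.
Both parts of \eqref{near}, together with $\delta^+\le|x^+|$, yield
$$
U_2\ge c\,\beta^{1/6}(\delta^+)^{-5/6}|x^+|^{-1/2}\ge c\,\beta\,(W^+)^{4/3}.
$$
We have $\ell\le q(W+W^+)$ and $1\le W\le W/\delta$. Inequality \eqref{young}
with $t=W^+$ gives
$$
\ell\le Cd^{3/4}\Big(|\ip vx\ip vH|\,\frac W\delta+\omega(s)U_2\Big).
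$$
This proves \eqref{claim}.

Now average \eqref{claim} over $s\in[0,n]$. The unit vectors $x,e,H$ do not
depend on $s$, and $G_a\le I$. By the Cauchy--Schwarz inequality, the first two
terms contribute at most $(2\sqrt d+2Cd^{3/4})W/\delta$. By \eqref{Ubounds}, the
integral of $W/\delta$ over $E$ is at most $U(x)$. For the last term,
periodicity and the definition of $\nu$ give
$$
\int\frac1n\int_0^n\omega(s)\,U_i\,\d s\ \nu(\d E)=U(x),\qquad i=1,2 .
$$
For $i=2$ we have used that the two subspaces in the definition of $U$ have the
same law. With \eqref{ell}, this proves \eqref{jump}.

By \eqref{family}, \eqref{brown} and \eqref{jump}, inequality \eqref{suff} holds
with $C_*=C_1+31$. Corollary~\ref{cor:risk} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:known}}

Put $g=\tr G_a$ and $\bar\varrho=\vs-\ur$, so that $\varrho_2^2\le\bar\varrho$.
Proposition~\ref{prop:G} gives $g\ge9$ and $\ve\le1/4$.

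Let $\wh x=x/|x|$. For $v$ not parallel to $x$, let $e_v$ be a unit vector
orthogonal to $x$ in the plane spanned by $x$ and $v$. Let $P_x$ and $P_{x,v}$ be
the orthogonal projections onto $x^\perp$ and $\{x,v\}^\perp$. The
distributional Hessian of $N$ is locally integrable, and
\begin{equation}\label{hess}
|x|\nabla^2N=P_x+\ve\int|v|^2\Big[\Big(\frac{|x|}{\delta_v(x)}-1\Big)P_{x,v}
-e_ve_v'\Big]\mu_a(\d v).
\end{equation}
For a unit vector $y\perp x$ we have $\ip vy=\ip v{e_v}\ip{e_v}y$. Also
$|v|^2=\ip v{e_v}^2+\ip v{\wh x}^2$. Hence
$|v|^2\ip{e_v}y^2\le\ip vy^2+\ip v{\wh x}^2$, and
$\int|v|^2e_ve_v'\,\mu_a(\d v)\le2P_x$. It follows that $N-|\cdot|/2$ is convex.
The function $N$ is thus sublinear and at most $|\cdot|$, so $|\nabla N|\le1$.
By \eqref{hess} and \eqref{int}, $h$ has the regularity required in
Corollary~\ref{cor:risk}.

Put $\Lambda(x)=\int|v|^2(|x|/\delta_v(x)-1)\,\mu_a(\d v)\ge0$. From \eqref{hess},
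$$
|x|^2\tr(G_a\nabla h)\ge|x|\tr(G_a\nabla^2N)-1
\ge g-2-\ve g+\ve(g-2)\Lambda>0 .
$$
Lemma~\ref{lem:norm} and $G_a\le I$ give $|x|^2D_rh\ge-3(1+\Lambda)$. Since
$\ur\,\ve(g-2)=3\bar\varrho$, the terms with $\Lambda$ cancel, and
$$
|x|^2\big(\varrho_1^2\tr(G_a\nabla h)+\varrho_2^2D_rh\big)
\ge\ur\,(g-2-2\ve)-6\bar\varrho\ge\ur\,(d-|a|)-6\vs .
$$
Apply Corollary~\ref{cor:risk} with $U=|x|^{-2}$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Take $a=\varrho_2=0$, $\varrho_1^2=\ur$ and $S=\ip\theta\Phi$. Then
$X\sim{\cal N}(\theta,sI)$ with $s=\ur/n$, and $X$ is sufficient. Under the prior
${\cal N}(0,tI)$ the Bayes risk is $ds-ds^2/(s+t)$. Average the assumed bound
over this prior and use Jensen's inequality. This gives
$$
\frac{l^2}{n^2td+b}\le\frac{ds^2}{s+t}.
$$
Letting $t\to\infty$, we get $l\le nds=\ur d$. \qed

\subsection{Proof of Theorem \ref{th:neg}}

Here constants may depend on $d$. Let $\cK$ be the set of symmetric matrices $A$
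with $I\le A\le4dI$. Write $T_tf(x)=\E f(x+t\zeta)$, where
$\zeta\sim{\cal N}(0,I)$.

Cover the compact set $\cK$ by the interiors of finitely many simplices of
positive definite matrices. Let $A_1,\dots,A_k$ be their vertices. The convex
cone generated by the $A_j$ contains $\cK$, and this remains true after small
perturbations of the $A_j$. Multiplying them by suitable positive numbers, we may
assume that
$$
0<A_1<\dots<A_k<A_{k+1}:=I .
$$
Note that $\Delta_Q(f,S)\le0$ implies $\E|f(X)|^2\le4\E|X-\theta|^2$. Applied
with $\varrho_2=0$, this verifies the hypothesis of Proposition~\ref{prop:stein}.

\medskip\noindent\emph{Proof of (i).}
Put $A_0=0$. For an integer $L\ge2$ let $L_j=L^{2(k+1-j)}$ and
$$
\Phi(t)=\sum_{j=1}^{k+1}(A_j-A_{j-1})^{1/2}
\big(\sqrt2\cos2\pi(dL_j+m)t\big)_{1\le m\le d}.
$$
All the frequencies are distinct, so the components of $\Phi$ are orthonormal.
The transformation $\Phi\mapsto\Psi_a$ sends $e^{i\varpi s}$ to
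$$
\frac{i\varpi}{a+i\varpi}\,e^{i\varpi s}+\frac a{a+i\varpi}\,e^{a(n-s)} .
$$
Take $a=a_j:=-L_j/L$ with $j\le k$. The first $j$ summands of $\Phi$ have
$\varpi\ge L|a|$, so they change by $O(1/L)$. The other summands have
$\varpi=O(|a|/L)$, so they become $O(1/L+e^{a(n-s)})$. Since $|a_j|\ge L$, we
conclude that $G_{a_j}\to A_j$ as $L\to\infty$, uniformly in $n$. Fix $L$ so large
that the cone generated by the $G_{a_j}$ contains $\cK$, and let
$a_{\max}\ge|a_1|$.

Suppose that $\Delta_Q(f,S)\le0$ for all $S$ and $Q$. Take $\varrho_2=0$ and
$\varrho_1^2=\ur$, and rescale $X$ so that $X\sim{\cal N}(\theta,G_a)$. By
\eqref{stein}, $\E|f(X)|^2\le2\tr(G_a\nabla\bar f(\theta))$. Average this over
$\theta\sim{\cal N}(x,I-G_a)$. For $g=T_1f$, which does not depend on $a$, we obtain
$$
|g(x)|^2\le\E|f(x+\zeta)|^2\le2\tr(G_a\nabla g(x)),\qquad a\in\{0,a_1,\dots,a_k\}.
$$
As $G_0=I$, the two parts of Lemma~\ref{lem:liou} give $g=0$. The last display
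then gives $f=0$ almost everywhere.

\medskip\noindent\emph{Proof of (ii).}
Choose $\sigma\in(0,1)$ with $A_0:=\sigma I<A_1$, and put
$V_j=(A_j-A_{j-1})/(1-\sigma)$. Then $V_1+\dots+V_{k+1}=I$. For $L\ge2$ divide
$[0,1]$ into intervals $I_1,\dots,I_{k+1}$ with lengths proportional to $L^{-4j}$.
Divide each $I_j$ into $d$ equal parts. On the $m$-th part let $\Phi$ be the
$m$-th column of $(dV_j/|I_j|)^{1/2}$. Then $\int_{I_j}\Phi\Phi'\,\d t=V_j$, so the
system is orthonormal, and $|\Phi|\asymp L^{2j-2}$ on $I_j$.

We claim that for some $L$ the vector $X$ is unimprovable for all $n$ and all
$\ur\le\sigma\vs$. Suppose not. Then for every $L$ there are such parameters and a
field $f$, not almost everywhere zero, with $\Delta_Q(f,S)\le0$ for all $S$ and
$Q$.

Take $a=0$ and $\varrho_1^2=\sigma\vs$, and rescale so that $\vs/n=1$. Put
$g=\bar f$. The choice $\varrho_2=0$ gives $\dv g>0$ and $|g|^2\le2\dv g$. Next
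take $\varrho_2^2=(1-\sigma)\vs$ and $\Pi$ with one atom. Then \eqref{stein} gives,
for all $x$ and all $r>0$,
\begin{equation}\label{pos}
\E\big[\sigma\dv g+(1-\sigma)D_rg\big](x+J_r)\ge0,\qquad\mbox{where }\E|J_r|^2\le d .
\end{equation}
The same inequality holds for $T_tg$.

We now select a large scale at which $g$ is regular. Put $m(t)=\sup|T_tg|$. Since
$\dv g>0$, for $t\ge1$ we have $c_gt^{-d}\le\dv T_{2t}g(0)\le Cm(t)/t$, where
$c_g>0$ depends on $g$. Together with Lemma~\ref{lem:liou}(a), and after changing
$c_g$, this gives
$$
c_gt^{1-d}\le m(t)\le2\sqrt d/t,\qquad t\ge1 .
$$
Let $\chi(t)=\min(t^d,t^{1/2})$. Given $t_1\ge1$, choose $t_0\ge1$ at which
$m(t)\chi(t/t_1)$ is at least half of its supremum over $t\ge1$. Then
$$
c_gt_1^{1-d}\le m(t_1)\le4\sqrt d\,t_0^{d-1}t_1^{-d},
$$
so we can fix $t_1$ for which $t_0\ge L$. Since $\chi(st)\ge\chi(s)\chi(t)$,
\begin{equation}\label{doubling}
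m(st_0)\le2m(t_0)/\chi(s),\qquad s\ge1/2 .
\end{equation}
Choose $x_0$ with $|T_{t_0}g(x_0)|\ge m(t_0)/2$ and put
$$
g_L(x)=T_{t_0}g(x_0+t_0x)/m(t_0).
$$
Then $|g_L|\le1$ and $|g_L(0)|\ge1/2$. Recall that $T_sT_t=T_{\sqrt{s^2+t^2}}$. By
\eqref{doubling} with $s=1/2$, every derivative of $g_L$ is bounded uniformly in
$L$. By \eqref{doubling} with $s=\sqrt{1+t^2}$, we have $|T_tg_L|\le2t^{-1/2}$.

The function
$$
D_rg_L(x)=\int\!\!\int_0^1\ip v{\nabla g_L(x+trv)v}\,\d t\,\mu_0(\d v)
$$
is Lipschitz in $x$, uniformly in $r$ and $L$. Apply \eqref{pos} to $T_{t_0}g$, with
$rt_0$ in place of $r$. Since $\E|J_{rt_0}|/t_0\le\sqrt d/L$, we get
$$
\sigma\dv g_L+(1-\sigma)D_rg_L\ge-C/L\qquad\mbox{for all }r>0 .
$$
Take $r=L^{1-2j}$. On $I_1\cup\dots\cup I_j$ we have $r|\Phi|\le C/L$, and
elsewhere $r|\Phi|\ge cL$. Use Taylor's formula on the first set and the bound
$|g_L|\le1$ on the second. This gives
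$$
D_rg_L=\tr\big((V_1+\dots+V_j)\nabla g_L\big)+O(1/L),
$$
and therefore $\tr(A_j\nabla g_L)\ge-C/L$.

A subsequence of $g_L$ converges locally uniformly with all derivatives. The limit
satisfies the hypotheses of Lemma~\ref{lem:liou}(b), but it is nonzero at the
origin. This contradiction proves the claim. It remains to take
$K_d=\max(|a_1|,1/\sigma)$. \qed

\subsection{Proof of Proposition \ref{prop:JS}}

Here constants may depend on $d,n,a,\varrho_1,\varrho_2$. Let $f(x)=x/|x|^2$ and
$x_\ve=-(1+\ve)\Phi(0)$, where $0<\ve<1$. The first coordinate of $\Psi_a(s)$ is
$e^{a(n-s)}$, so
\begin{equation}\label{away}
|x_\ve+\Psi_a(s)|\ge\ve+1-e^{a(n-s)} .
\end{equation}
From $2\ip v{x+v}=|x+v|^2+|v|^2-|x|^2$ we obtain, uniformly in $\ve$,
$$
D_1f(x_\ve)=\frac1{2n}\int_0^n\frac{|\Psi_a(s)|^2-|x_\ve|^2}{|x_\ve+\Psi_a(s)|^2}\,\d s+O(1).
$$
We have $\Psi_a(n)=\Phi(0)$, $\dot\Psi_a=\dot\Phi-a\Psi_a$ and
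$\ip{\Phi(0)}{\dot\Phi(0)}=0$. So the derivative of $|\Psi_a|^2$ at $s=n$ equals
$2|a||\Phi(0)|^2>0$. On a fixed interval to the left of $n$, the integrand is
therefore at most $-c(n-s)/(\ve+n-s)^2$. Off this interval it is bounded, by
\eqref{away}. Thus $D_1f(x_\ve)\to-\infty$ as $\ve\to0$. Fix $x=x_\ve$ such that
\begin{equation}\label{negative}
\varrho_1^2\,d\,|x|^{-2}+\varrho_2^2D_1f(x)<0 .
\end{equation}

Let $\theta=rx$, let $\Pi$ have its only atom at $nr/\varrho_2$, and let
$r\to\infty$. The number of jumps is Poisson with mean $O(r^{-2})$, and the
compensator in $J$ is $O(1/r)$. By \eqref{away}, $|\theta+J|\ge cr$ if there is at
most one jump. By \eqref{int}, the event of two or more jumps contributes
$O(r^{-4})$ to $\E|X|^{-2}$. Hence $r^2\E|X|^{-2}\to|x|^{-2}$.

Next, $\bar f$ is bounded, so the event of at least one jump contributes $O(r^{-3})$
to $\E D_r\bar f(\theta+J)$. Also $r\bar f(ry)\to f(y)$ uniformly on compact sets
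not containing zero. Hence $r^2\E D_r\bar f(\theta+J)\to D_1f(x)$.

Since $\tr(G_a\nabla f(y))\le d/|y|^2$, relations \eqref{stein} and
\eqref{negative} give $\E\ip{X-\theta}{f(X)}<0$ for large $r$. By \eqref{delta},
every positive multiple of $f$ then increases the risk. \qed

\appendix
\section{Appendix}

\subsection{A bound for one jump}

\begin{lemma}\label{lem:norm}
Let $N$ be positively homogeneous, with $N-|\cdot|/2$ convex and $|\nabla N|\le1$.
Put $h=\nabla N/|\cdot|$. Suppose that $r\ne0$, $\delta_v(x)>0$, and $N$ is
differentiable at $x$ and at $x+rv$. Then
$$
\frac{|x|^2}r\ip v{h(x+rv)-h(x)}\ge-3\ip v{\nabla N(x)}^2
-3|v|^2\Big(\frac{|x|}{\delta_v(x)}-1\Big).
$$
\end{lemma}

\begin{proof}
By scaling and a change of the sign of $v$, we may assume that $|x|=|v|=1$ and
$r>0$. Put $\delta=\delta_v(x)$, $t=|x+rv|\ge\delta$ and
$\eta=|\ip v{\nabla N(x)}|\le1$. Since $|1-t|\le r$, the left-hand side $Y$
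satisfies
$$
Y\ge\frac{\ip v{\nabla N(x+rv)-\nabla N(x)}}{rt}-\frac\eta t .
$$
By the convexity of $N-|\cdot|/2$, the numerator is at least
$$
\frac12\int_0^r\frac{\delta^2\,\d s}{|x+sv|^3}
\ge\frac{\delta^2}2\int_0^r\frac{\d s}{(1+s)^3}\ge\frac{\delta^2r}{4(1+r)} .
$$
Moreover, $1+r\le2+t\le3t/\delta$. Thus $Y\ge\delta^3/(12t^2)-\eta/t$. This gives
both $Y\ge-3\eta^2/\delta^3$ and $Y\ge-1/\delta$. Averaging the two bounds with
weights $\delta^3$ and $1-\delta^3$, we get
$$
Y\ge-3\eta^2-\frac{1-\delta^3}\delta\ge-3\eta^2-3\Big(\frac1\delta-1\Big).\qedhere
$$
\end{proof}

\subsection{A Liouville property}

Part (b) of the next lemma uses matrices with a large radial eigenvalue. This
device comes from the classical elliptic examples of Gilbarg and Serrin \cite{GS}.

\begin{lemma}\label{lem:liou}
Let $g:\bbr^d\to\bbr^d$ be smooth and bounded, with bounded derivatives.
\begin{enumerate}
\item[(a)] If $|g|^2\le2\dv g$, then $|T_tg|\le2\sqrt d/t$ for all $t>0$.
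\item[(b)] Suppose that $\tr(A\nabla g)\ge0$ for all $A\in\cK$, and that
$\sup|T_tg|=O(t^{-1/2})$ as $t\to\infty$. Then $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\begin{equation}\label{ibp}
\dv T_tg(x)=t^{-1}\,\E\ip\zeta{g(x+t\zeta)} .
\end{equation}

(a) Let $m$ denote the quantity \eqref{ibp}. Then $\E|g(x+t\zeta)|^2\le2m$, so
$m\le t^{-1}\sqrt{2dm}$. Hence $|T_tg(x)|^2\le2m\le4d/t^2$.

(b) Taking $A=I$, we see that $\dv g\ge0$. Suppose that $\dv g(x)>0$ at some point.
Let $\psi(t)$ be the mean of $\ip e{g(x+te)}$ over the unit vectors $e$. By the
divergence theorem, $\psi>0$, and the mean of $\dv g(x+te)$ is
$\dot\psi+(d-1)\psi/t$. Use the hypothesis at $x+te$ with $A=I+(4d-1)ee'$, and
average over $e$. This gives
$$
4d\,\dot\psi+(d-1)\psi/t\ge0 .
$$
So $t^{1/4}\psi(t)$ is nondecreasing. By \eqref{ibp}, for $t\ge1$,
$$
\dv T_tg(x)=t^{-1}\,\E\big[|\zeta|\,\psi(t|\zeta|)\big]\ge ct^{-5/4}.
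$$
On the other hand, $T_t=T_{t/\sqrt2}T_{t/\sqrt2}$, so \eqref{ibp} and the decay
assumption give $\dv T_tg(x)=O(t^{-3/2})$. This contradiction shows that $\dv g=0$.

At each point, the linear function $A\mapsto\tr(A\nabla g)$ is now nonnegative on
$\cK$ and vanishes at the interior point $2I$. It is therefore zero on all symmetric
matrices. Thus $\ip{x-y}{g(x)-g(y)}=0$ for all $x,y$. It follows that $g$ is affine,
and being bounded it is constant. The decay of $T_tg$ forces this constant to be zero.
\end{proof}

\end{document}
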